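# POLICY IMPROVEMENT IN THE COMPLETELY ERGODIC CASE: FAILURE OF CONVERGENCE AND THE EFFECT OF DAMPING

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

The Markovian decision processes considered here have a Borel set $S$ of states, a compact metric space $A$ of actions, a law of motion $q$ and a bounded reward $r$. A policy is judged by its gain, that is, its long-run expected reward per stage. Iwamoto [11] treated the completely ergodic case, where the chain generated by each stationary policy satisfies Doeblin's condition with constants that may depend on the policy. Assuming also that the relative values are upper semi-continuous, he proved that a step of policy improvement never lowers the gain, and that a policy which cannot be improved is optimal. With infinitely many policies the procedure need not stop, and [11] does not say where it then leads.

We ask whether the successive gains tend to the optimal gain when a best action is chosen at every step, as in Howard [10]. Convergence is known under further recurrence or irreducibility conditions; see Derman [3] and Federgruen and Tijms [6] for denumerable $S$, and Hernández-Lerma and Lasserre [8] and Meyn [13] for general $S$. For finite unichain processes with compact action sets, Hordijk and Puterman [9] studied convergence under a hypothesis of unique maximizers. Golubin [7] gave a counterexample to one of their statements and proved convergence when some state is recurrent under every policy. Dekker [2] found a multichain process in which the gains have the wrong limit, and a unichain process in which the relative values and policies do not converge. We know of no earlier unichain example in which the gains have the wrong limit.

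Section 2 contains the definitions. In Section 3 we show that the answer is negative in the completely ergodic case. The procedure can fail with three states and a unique maximizer at every step, with two actions and denumerably many states, and on a compact state space with all stationary distributions equivalent. In the first two examples the Dobrushin coefficient of $q$ is arbitrarily close to $1/2$, and below $1/2$ failure is impossible. We also show that a finite unichain process can fail only for a null set of state-dependent perturbations of its reward.

In Section 4 we prove that any amount of damping removes the failure, provided the ergodicity constants are uniform over policies and the required maximizers exist. If the current relative value is moved only a fixed fraction $\lambda<1$ of the way toward the newly computed one, the gains converge geometrically to the optimum. The rate depends only on $\lambda$ and the ergodicity constant. The state space is arbitrary, and neither a common recurrent state nor a common minorizing measure is needed.

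## 2. Definitions and the improvement procedures.

As in [11], $r$ is bounded and upper semi-continuous on $S\times A$, and $q(\cdot\,|s,a)$ is weakly continuous in $(s,a)$. Let $M(S)$ be the space of bounded Borel functions with the supremum norm. We write $\operatorname{sp}u=\sup u-\inf u$ and $pu=\int u\,dp$. The largest measure below both $p$ and $p'$ is denoted by $p\wedge p'$.

For an arbitrary policy $\pi$, let $J(\pi)(s)$ be the lower limit of the expected average reward from the state $s$, and put $g^*=\sup_{\pi,s}J(\pi)(s)$. Stationary policies are identified with Borel maps $f:S\to A$. We put $P_f(s,\cdot)=q(\cdot\,|s,f(s))$, $r_f(s)=r(s,f(s))$, and

$$Qu(s,a)=r(s,a)+\int u(s')\,q(ds'|s,a),\qquad Tu(s)=\sup_{a}Qu(s,a),\qquad L_fu=r_f+P_fu .$$

The functional equation of the problem is $g+v=Tv$. We call $f$ *greedy* for $u$ if $L_fu=Tu$. A greedy policy exists if $A$ is finite, and also if $u$ is upper semi-continuous (Maitra [12]).

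Complete ergodicity is **Assumption (I)** of [11], which can be stated as follows: for each $f$ there are an integer $\nu\ge1$ and a non-zero measure $\mu$, both depending on $f$, such that $P_f^{\nu}(s,\cdot)\ge\mu$ for all $s$. Then $P_f$ has a stationary distribution $p_f$, and $|P_f^t(s,E)-p_f(E)|\le(1-\mu(S))^{\lfloor t/\nu\rfloor}$; see [4, Ch. V]. Hence

$$\Big|\sum_{t=0}^{k-1}\big(P_f^t(s,E)-p_f(E)\big)\Big|\le K\qquad\text{for all }k,\ s,\ E, \tag{1}$$

whenever $K\ge\nu/\mu(S)$.

By **Assumption (U)** we mean that every $P_f$ has a stationary distribution $p_f$, and that (1) holds with one integer $K\ge1$ for all $f$. This allows periodic chains. It holds in each of the following cases.

* Assumption (I) holds with $\nu/\mu(S)$ bounded over $f$.
* The Dobrushin coefficient $\delta=\sup|q(E|s,a)-q(E|s',a')|$, taken over all arguments, is less than $1$. Here $|P_f^t(s,E)-p_f(E)|\le\delta^t$. If $S$ is countable, (I) holds too, since $p_f$ has an atom.
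* $S$ is finite and the process is *unichain*, that is, each $P_f$ has one recurrent class. Indeed, let $\Pi_f$ be the matrix whose rows are $p_f$. Then $\sum_{t<k}(P_f^t-\Pi_f)=(I-P_f^k)(I-P_f+\Pi_f)^{-1}$, and both $p_f$ and this inverse are continuous on the compact set $A^S$.

LEMMA 1. *Let $P=P_f$ and $p=p_f$ satisfy* (1), *and let $u\in M(S)$.*

(a) *The equation $(I-P)h=u-pu$ has a solution in $M(S)$, unique up to a constant. The solution with $ph=0$ satisfies $\|h\|\le K\operatorname{sp}u$.*

(b) *If $(I-P)u\le\phi$, where $0\le\phi\in M(S)$, then for every integer $k\ge1$,*

$$p|u-pu|\le k\,p\phi+\frac Kk\operatorname{sp}u,\qquad \sup u\le pu+\frac k2\|\phi\|+\frac Kk\operatorname{sp}u .$$

(c) *Let $0<\lambda<1$, $\theta=1-\lambda$ and $\beta_N=\max_j\binom Nj\lambda^j\theta^{N-j}$. Then*

$$\|(\theta I+\lambda P)^Nu-pu\|\le2K\beta_N\operatorname{sp}u .$$

PROOF. Put $M_k=k^{-1}\sum_{t<k}P^t$. The signed measure in (1) has total mass zero, so

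$$\|M_ku-pu\|\le K\operatorname{sp}u/k. \tag{2}$$

(a) By (2), for $k>2K$ the operator $I-M_k$ is invertible on $\{h:ph=0\}$. It is the product of $I-P$ and a polynomial in $P$, so $I-P$ is invertible there too. The solution with $ph=0$ satisfies $\|h-P^kh\|=k\|M_ku-pu\|\le K\operatorname{sp}u$. Average over $k<n$ and let $n\to\infty$, noting that $M_nh\to0$.

(b) Put $y=(I-P)u$. Since $py=0$ and $y\le\phi$, we have $p|y|\le2p\phi$. Also $u-M_ku=k^{-1}\sum_{t<k}\sum_{j<t}P^jy$. Hence $p|u-M_ku|\le k\,p\phi$ and $u-M_ku\le k\|\phi\|/2$. Now apply (2).

(c) Let $c_j$ be the binomial weights, with $c_{-1}=c_{N+1}=0$, and take $h$ from (a). The function to be estimated is $\sum_j(c_j-c_{j-1})P^jh$. The weights are unimodal, so $\sum_j|c_j-c_{j-1}|=2\beta_N$. ∎

Under (I) or (U), therefore, the policy $f$ has the constant gain $g_f=p_fr_f$ and a *relative value* $v_f\in M(S)$, determined up to a constant by

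$$g_f+v_f=L_fv_f. \tag{3}$$

**Assumption (II)** of [11] requires every $v_f$ to be upper semi-continuous. It is automatic when $S$ is discrete.

Suppose that $f$ is greedy for $w\in M(S)$, and put $b=Tw-w$. Then

$$(I-P_f)(v_f-w)=b-g_f,\qquad \inf b\le p_fb=g_f\le g^*\le\sup b . \tag{4}$$

The identity follows from (3). The last inequality follows by summing $Qw(s,a)\le w(s)+\sup b$ along a trajectory and taking expectations. Bounds of this kind go back to Odoni [15].

A *Howard sequence* is a sequence $f_0,f_1,\dots$ in which $f_{n+1}$ is greedy for $v_{f_n}$. When the old action is kept in case of a tie, it is an instance of the procedure of [11]. When there are only two actions, every instance of that procedure is a Howard sequence.

For $0<\lambda<1$, a *$\lambda$-damped sequence* starts from any $w_0\in M(S)$ and obeys

$$f_n\text{ is greedy for }w_n,\qquad w_{n+1}=(1-\lambda)w_n+\lambda v_{f_n}. \tag{5}$$

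The value $\lambda=1$ would give a Howard sequence. Ties may be broken in any measurable way, and additive constants do not affect the policies. The recursion can always be continued if $A$ is finite, or if (II) holds and $w_0$ is upper semi-continuous.

For both kinds of sequence we abbreviate $P_{f_n},L_{f_n},p_{f_n},g_{f_n},v_{f_n}$ to $P_n,L_n,p_n,g_n,v_n$. In a Howard sequence $Tv_n-v_n\ge g_n$, so the gains are non-decreasing by (4).

## 3. Failure of the improvement procedure and conditions for its convergence.

In the first example the procedure carries out Heron's square root iteration, while the recurrent class rotates around a triangle.

THEOREM 1. *Let $0<\varepsilon<1/2$. There is a process with three states, continuous $r$ and $q$, and $\delta\le\frac12+\varepsilon$, which has a Howard sequence with the following properties. Each $f_{n+1}$ is the only greedy policy for $v_n$, and the gains increase strictly to $0$, although $g^*=1$. The process satisfies* (I), (II) *and* (U).

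PROOF. Let $S=\mathbb Z/3\mathbb Z$ and $A=\{0\}\cup[1,1+\varepsilon]$. The actions in state $i$ are as follows.

* Action $0$ pays $1$, and leads to $i$ or $i+1$ with probability $\frac12$ each.
* Action $a\ge1$ pays $-a^2$, and leads to $i-1$ with probability $a-\frac12$ and to $i$ otherwise.

Each transition law gives mass at least $\frac12-\varepsilon$ to each of two states. Any two pairs of states meet, so $\delta\le\frac12+\varepsilon$, and the three assumptions follow. Since $r\le1$ and action $0$ always pays $1$, we have $g^*=1$.

For $1<a\le1+\varepsilon$, let $[i,a]$ be the policy which uses $a$ at $i$ and $0$ elsewhere. Put $z=\frac12(a+a^{-1})$, so that $1<z<a$, and define

$$v(i)=0,\qquad v(i-1)=2z,\qquad v(i+1)=4z. \tag{6}$$

The values of $Qv(s,\cdot)-v(s)$ are:

| $s$ | action $0$ | action $a'\ge1$ |
|---|---|---|
| $i$ | $1+2z$ | $z^2-z-(a'-z)^2$ |
| $i-1$ | $1-z$ | $z^2-z-(a'-z)^2$ |
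| $i+1$ | $1-z$ | $-a'^2-4z(a'-\frac12)$ |

Since $z^2-z-(a-z)^2=2az-a^2-z=1-z$, the policy $[i,a]$ has gain $1-z$ and relative value $v$.

At $i$ and $i+1$ the unique best action is $0$. At $i-1$ the unique best action is $z$, because $z^2-z>0>1-z$. Thus the only greedy policy for $v$ is $[i-1,z]$. Starting from $[0,1+\varepsilon]$ we obtain

$$f_n=[-n,a_n],\qquad a_{n+1}=\tfrac12(a_n+a_n^{-1}),\qquad g_n=1-a_{n+1}.$$

The numbers $a_n$ decrease strictly to $1$. ∎

A tie between actions appears only in the limit $z=1$. Hence uniqueness of the maximizers at the steps actually performed does not ensure convergence.

The interval of actions can be exchanged for a sequence of extra states.

THEOREM 2. *Let $0<\varepsilon<1/2$. There is a process with two actions, a denumerable discrete state space, $\delta\le\frac12+\varepsilon$ and $g^*=1$, together with a policy $f_0$, such that every Howard sequence from $f_0$ has $g_n<0$ for all $n$. The process satisfies* (I), (II) *and* (U).

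PROOF. The states are $j$ and $(j,k)$, where $j\in\mathbb Z/3\mathbb Z$ and $k\ge1$. The actions are $0$ and $1$. Put $\varepsilon_k=2^{-k}\varepsilon$.

* At $j$, action $0$ is as in Theorem 1. Action $1$ pays $-1$. It leads to $j-1$ with probability $\frac12$, to $j$ with probability $\frac12-\varepsilon$, and to $(j,k)$ with probability $\varepsilon_k$.
* At $(j,k)$, the actions $0$ and $1$ copy the reward and transition law which the actions $1$ and $1+\varepsilon_k$, respectively, have at the state $j$ in Theorem 1.

The claims about $\delta$, $g^*$ and the assumptions follow as before.

Let $F_i$ be the set of policies such that

$$f(i)=1,\quad f(i\pm1)=0,\quad f(i-1,k)=0\text{ for all }k,\quad f(i,k)=1\text{ for some }k .$$

It suffices to show that each $f\in F_i$ has $g_f<0$, and that every greedy policy for $v_f$ belongs to $F_{i-1}$.

Write $g_f=1-z$ and normalize $v=v_f$ by $v(i)=0$. Equation (3) at $i-1$ and $i+1$ gives (6). Hence $D_j=v(j-1)-v(j)$ equals $2z$ for $j=i,i-1$, and $-4z$ for $j=i+1$. If $a\in\{1,1+\varepsilon_k\}$ is the action copied by $f$ at $(j,k)$, then (3) gives

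$$v(j,k)-v(j)=-a^2+(a-\tfrac12)D_j-(1-z). \tag{7}$$

For $j=i,i-1$ this equals $2a(z-1)-(a-1)^2$. Let $a_k$ be the action copied at $(i,k)$. Equation (3) at $i$ becomes

$$2(z-1)\Big(1+\sum_k\varepsilon_ka_k\Big)=\sum_k\varepsilon_k(a_k-1)^2>0 .$$

Thus $z>1$, that is, $g_f<0$.

We now compare the values of $Qv-v$.

* At $i$, action $0$ gives $1+2z$ and action $1$ gives $1-z$.
* At $i-1$, action $0$ gives $1-z<0$ and action $1$ gives $(z-1)(1+2\varepsilon)>0$.
* At $i+1$, action $0$ gives $1-z$. Action $1$ gives less than $-1-2z$, since (7) is negative for $j=i+1$.
* At $(j,k)$, action $1$ exceeds action $0$ by $\varepsilon_k(D_j-2-\varepsilon_k)$. For $j=i+1$ this is negative for all $k$. For $j=i-1$ it is positive for large $k$.

As $i+1=(i-1)-1$, every greedy policy lies in $F_{i-1}$. ∎

The third example uses the dependence of the constants in Assumption (I) on the policy. All policies have the same recurrent part, and the failure survives perturbation of the reward.

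THEOREM 3. *There is a process with a compact metric state space and continuous reward, together with a probability $\mu$ and a policy $f_0$, such that:*

(a) *For each $f$ there is $\kappa_f>0$ with $\kappa_f\mu\le P_f^2(s,\cdot)\le4\mu$ for all $s$. In particular* (I) *holds, and every $p_f$ is equivalent to $\mu$.*

(b) *Let $c$ be any function on $S$ with Lipschitz constant at most $1$. For the reward $r(s,a)+c(s)$ there is exactly one Howard sequence from $f_0$. Its relative values are continuous, and $\lim g_n\le g^*-1$.*

PROOF. Let $S$ consist of the sequences $x=(x_1,x_2,\dots)$ of zeros and ones, with the metric $\sum_j2^{-j}|x_j-y_j|$. Let $\mu$ be the law of fair coin tossing. Let $A$ be the compact space $\{2,3,\dots,\infty\}$ with an isolated point $*$ added.

The actions $\infty$ and $*$ draw the next state from $\mu$, and pay $0$ and $1$ respectively. For finite $n$ put $\eta_n=1/(8n^2)$. Action $n$ pays

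$$r(x,n)=-\frac1n+4\eta_n(2x_n-1)<0 .$$

Under this action the coordinates of the next state $x'$ are independent. Each of the events $x'_{n-1}=1$ and $x'_n=x_n$ has probability $1-\eta_n$, and the other coordinates are fair. Clearly $r$ is continuous. The law of motion is weakly continuous, since under action $n$ it depends only on $x_n$ and the first $n-2$ new coordinates are fair.

(a) The transition density of action $n$ lies between $4\eta_n^2$ and $4$. Given $f$, choose $m\ge2$ such that $B=\{x:f(x)\notin\{m+1,m+2,\dots\}\}$ has $\mu(B)\ge7/8$. Then $P_f(x,B)\ge\frac12$ for all $x$, and $P_f(x,\cdot)\ge4\eta_m^2\mu$ for $x\in B$. So we may take $\kappa_f=2\eta_m^2$.

(b) We may assume $\mu c=0$. Write $q_a$ for the transition operator of action $a$. Since $q_n$ differs from $\mu$ only in the coordinates $n-1$ and $n$, we have $\|q_nc\|\le3\cdot2^{-n}$. Thus $q_nc=\alpha_n+\alpha_n'x_n$ with $\alpha_n,\alpha_n'=O(2^{-n})$, uniformly in $c$.

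From $(I-q_n)x_n=\eta_n(2x_n-1)$ we find that the constant policy $n$ has gain and relative value

$$g=-\frac1n+\alpha_n+\frac{\alpha_n'}2,\qquad v=c+\Big(4+\frac{\alpha_n'}{2\eta_n}\Big)x_n .$$

Let $Q$ be formed with the reward $r+c$. Apart from errors $O(n^22^{-n})$, uniform in $x$, $a$ and $c$, the quantity $Qv(x,a)-c(x)$ is

* at least $4-\frac1{n+1}-\frac1{(n+1)^2}$ for $a=n+1$;
* at most $4-\frac1n$ for $a=n$;
* at most $3$ for all other $a$, since then $q_ax_n=\frac12$ and $r(x,a)+q_ac(x)\le1$.

The first bound exceeds the second by $1/(n(n+1)^2)$. Hence there is $n_0$, independent of $c$, such that for $n\ge n_0$ the only greedy policy for $v$ is the constant $n+1$. Take $f_0\equiv n_0$. The gains tend to $0$, whereas the constant policy $*$ has gain $1$. ∎

Assumption (II) is not claimed in Theorem 3, but its conclusion holds for every policy that the procedure visits.

We next show that the main features of the first two examples are unavoidable.

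THEOREM 4. *Assume* (U), *and let $f_0,f_1,\dots$ be a Howard sequence.*

(a) *If $\delta<\frac12$, then $g^*-g_n\le\big(\frac{\delta}{1-\delta}\big)^n\|Tv_0-v_0-g_0\|$.*

(b) *If $\gamma=g^*-\lim g_n$ is positive, then for every integer $N>4K\operatorname{sp}r/\gamma$,*

$$(p_{n+1}\wedge\dots\wedge p_{n+N})(S)\to0\qquad(n\to\infty).$$

PROOF. Choose the additive constants so that each $d_n=v_{n+1}-v_n$ has infimum $0$. Put $e_n=Tv_n-v_n-g_n\ge0$. By (4),

$$(I-P_{n+1})d_n=e_n-(g_{n+1}-g_n). \tag{8}$$

(a) Equation (8) gives $(1-\delta)\operatorname{sp}d_n\le\|e_n\|$. Since $L_{n+2}v_n\le L_{n+1}v_n$, we also have

$$e_{n+1}=L_{n+2}v_{n+1}-L_{n+1}v_{n+1}\le(P_{n+2}-P_{n+1})d_n\le\delta\operatorname{sp}d_n .$$

Finally $g^*-g_n\le\|e_n\|$ by (4).

(b) By Lemma 1(a), $\operatorname{sp}v_n\le2K\operatorname{sp}r$, so the $d_n$ are uniformly bounded. By (8) we may apply the second inequality of Lemma 1(b) to $-d_n$, with $\phi=g_{n+1}-g_n$. Letting $n\to\infty$ and then $k\to\infty$, we obtain $p_{n+1}d_n\to0$.

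Put $g=\lim g_n$. Since $P_{n+1}d_n\ge0$, equation (8) gives $Tv_n\le g+v_{n+1}$. By backward induction, the expected reward of any policy over any $N$ consecutive stages is at most $Ng+\sup v_{n+N}-\inf v_n$. This number therefore bounds $Ng^*$, and so, at every state,

$$d_n+\dots+d_{n+N-1}=v_{n+N}-v_n\ge N\gamma-4K\operatorname{sp}r>0 .$$

The integral of the left side with respect to $p_{n+1}\wedge\dots\wedge p_{n+N}$ is at most $\sum_{j=n}^{n+N-1}p_{j+1}d_j$, which tends to $0$. ∎

COROLLARY. *If* (U) *holds and some non-zero measure lies below every $p_f$, then $g_n\to g^*$ for every Howard sequence.*

For a finite unichain process, the hypothesis is equivalent by compactness to Golubin's condition of a common recurrent state. A unichain process with two states has such a state, since otherwise both states could be made absorbing. Thus the number of states in Theorem 1 is minimal. Part (a) shows that the constant $\frac12$ in Theorems 1 and 2 cannot be lowered. We do not decide the case $\delta=\frac12$.

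In contrast with Theorem 3, failure on a finite state space is removed by almost every perturbation of the reward. This is analogous to the perturbation of degenerate linear programs (Charnes [1]).

THEOREM 5. *Let $S$ be finite and the process unichain. For Lebesgue almost every $c\in\mathbb R^S$, every Howard sequence for the reward $r(s,a)+c(s)$ satisfies $g_n\to g^*$.*

PROOF. For each set $R\subset S$ which carries some $p_f$, put

$$\Gamma_R(c)=\sup\{p_fr_f+p_fc:\ p_f(R)=1\}.$$

These finitely many functions are convex and Lipschitz. A Lipschitz function is differentiable almost everywhere, and its gradient vanishes almost everywhere on its zero set [5, §3.1]. Hence, outside a null set, all the $\Gamma_R$ are differentiable at $c$ and

$$\Gamma_R(c)=\Gamma_{R'}(c)\quad\text{implies}\quad\nabla\Gamma_R(c)=\nabla\Gamma_{R'}(c). \tag{9}$$

Fix such a $c$ and a Howard sequence, and put $g=\lim g_n$. From now on gains and operators refer to the reward $r+c$.

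Let $p$ be a limit point of $(p_n)$, with support $R$. Normalize the $v_n$ to vanish at a fixed state, so that they are bounded. Along a subsequence we have $p_{n+1}\to p$, $f_{n+1}\to f$ and $v_n\to v$. Then $p=p_f$. Since $T$ is continuous and $r$ is upper semi-continuous, $f$ is greedy for $v$.

Put $b=Tv-v$. Passing to the limit in $Tv_n-v_n\ge g_n$ and $p_{n+1}(Tv_n-v_n)=g_{n+1}$, we get $b\ge g$ and $pb=g$. Hence $g_f=g$, and $b=g$ on $R$. Any policy $f'$ with $p_{f'}(R)=1$ satisfies

$$g_{f'}=p_{f'}(L_{f'}v-v)\le p_{f'}b=g .$$

Thus $\Gamma_R(c)=g$, and the supremum is attained by $f$. It follows that $p$ is a subgradient of $\Gamma_R$ at $c$, so $p=\nabla\Gamma_R(c)$.

By (9), all limit points of $(p_n)$ coincide. Therefore $(p_{n+1}\wedge\dots\wedge p_{n+N})(S)\to1$ for every $N$, and Theorem 4(b) gives $g=g^*$. ∎

## 4. The damped procedure and the solution of the functional equation.

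Policy improvement is a form of Newton's method (Puterman and Brumelle [16]), and (5) is the corresponding damped method with a fixed step. For discounted problems, policies greedy for averaged evaluations have been analysed by Nanda and Chen [14]; there the discount factor supplies a contraction. For finite unichain processes, Zurek and Chen [17] use a constant comparable to our $K$ to obtain a geometric rate for relaxed *value* iteration. For policy improvement, Theorem 1 shows that a bound on $K$ is not enough when $\lambda=1$.

The effect of damping is to retain a fixed fraction of every earlier residual $Tw_n-w_n$. If little progress is made over a block of steps, all the residuals in the block are then nearly constant with respect to a single stationary distribution, the last one. We compare that distribution with each earlier one by the following lemma.

LEMMA 2. *Under* (U), $(p_f\wedge p_{f'})(S)\ge1/(3K)$ *for all $f$ and $f'$.*

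PROOF. By the Hahn decomposition, there is a Borel set $B$ such that $(p_f\wedge p_{f'})(S)=p_f(B^c)+p_{f'}(B)$. Let $f''$ agree with $f$ on $B$ and with $f'$ on $B^c$, and put $\alpha=p_{f''}(B)$. By Lemma 1(a) there is $h$ with $\|h\|\le K$ and $(I-P_{f''})h=1_B-\alpha$.

The function $(I-P_f)h$ equals $1-\alpha$ on $B$, is at least $-2K$ elsewhere, and has $p_f$-integral zero. Hence $1-\alpha\le(2K+1)p_f(B^c)$. The same argument with $f'$ gives $\alpha\le(2K+1)p_{f'}(B)$. Add the two inequalities. ∎

For the rest of the paper we assume (U), fix a $\lambda$-damped sequence, and put $\theta=1-\lambda$ and

$$b_n=Tw_n-w_n,\qquad m_n=\inf b_n,\qquad \sigma_n=\operatorname{sp}b_n,\qquad d_n=v_n-w_n .$$

We choose the additive constant in $v_n$ so that $\inf d_n=0$. Then $w_{n+1}=w_n+\lambda d_n$, and (4) gives

$$(I-P_n)d_n=b_n-g_n,\qquad m_n\le p_nb_n=g_n\le g^*\le m_n+\sigma_n . \tag{10}$$

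Since $Tw_{n+1}\ge L_nw_{n+1}$, we have

$$b_{n+1}\ge\theta b_n+\lambda g_n. \tag{11}$$

In particular $m_n$ is non-decreasing.

By (10), $\sigma_n\le2\|d_n\|$. Both $Tw_{n+1}-Tw_n$ and $w_{n+1}-w_n$ take values in $[0,\|d_n\|]$, so $\|b_{n+1}-b_n\|\le\|d_n\|$. Together with Lemma 1(a), this yields

$$\sigma_{n+1}\le4\|d_n\|\le8K\sigma_n. \tag{12}$$

LEMMA 3. *There are an integer $N\ge1$ and a constant $C_0$, depending only on $K$ and $\lambda$, such that for every $n$,*

$$\sigma_{n+N+1}\le\tfrac12\sigma_n+C_0\,(m_{n+N+1}-m_n).$$

PROOF. Put $\zeta=1/(64K)$. Since $\beta_N\to0$, we can choose $N\ge1$ with $2K\beta_N\le\zeta$. Then choose an integer $k$ with $9K^2(N+1)/k\le\zeta$. A tail of a damped sequence is again a damped sequence, so it suffices to treat $n=0$.

Put $\eta=(m_{N+1}-m_0)/\lambda$, $P=P_N$ and $p=p_N$. Throughout the proof $0\le j\le N$. By (11), $m_{N+1}\ge m_{j+1}\ge\theta m_0+\lambda g_j$, and so

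$$m_0\le g_j\le m_0+\eta. \tag{13}$$

Again by (11), $b_{j+1}-m_0\ge\theta(b_j-m_0)\ge0$. As $pb_N=g_N$, it follows that

$$p(b_j-m_0)\le\theta^{-N}\eta. \tag{14}$$

Define $h_j=v_N-w_j$, $h_{N+1}=0$ and $u_j=h_j-h_{j+1}$. Then $u_j=\lambda d_j$ for $j<N$, and $u_N=d_N$. With $H=\sup h_0$ we therefore have

$$0\le u_j\le h_j\le H,\qquad\inf u_j=0 .$$

Moreover,

$$(I-P)h_j=L_Nw_j-w_j-g_N\le b_j-m_0. \tag{15}$$

*Step 1: an estimate of $ph_0$.* Put $\omega=k\theta^{-N}\eta+KH/k$. By (14), (15) and the first inequality of Lemma 1(b), $p|h_j-ph_j|\le\omega$. Hence

$$p|u_j-pu_j|\le2\omega .$$

By (10) and (13), $(I-P_j)(-u_j)\le\eta$. The second inequality of Lemma 1(b), applied to $P_j$ and $-u_j$, gives

$$p_ju_j\le\omega .$$

Now integrate the pointwise inequality $pu_j\le u_j+|u_j-pu_j|$ with respect to $p\wedge p_j$. By Lemma 2 we obtain $pu_j\le9K\omega$. Summing over $j$,

$$ph_0\le9K(N+1)\omega\le\zeta H+C_1\eta,\qquad\text{where } C_1=9K(N+1)k\theta^{-N}. \tag{16}$$

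*Step 2: an estimate of $H$.* By (15), $(I-P)h_0\le\sigma_0$. The second inequality of Lemma 1(b), with $4K$ in place of $k$, gives $H\le ph_0+2K\sigma_0+H/4$. Using (16) and $\zeta\le\frac14$, we get

$$H\le4K\sigma_0+2C_1\eta. \tag{17}$$

*Step 3: an estimate of $d_N$.* Since $P_jd_j\ge0$, the relations (10), (13) and (15) give

$$d_j\ge b_j-g_j\ge(I-P)h_j-\eta .$$

For $j<N$ it follows that

$$h_{j+1}=h_j-\lambda d_j\le(\theta I+\lambda P)h_j+\eta .$$

Iterating, and then using Lemma 1(c) and (16), we obtain

$$0\le d_N=h_N\le(\theta I+\lambda P)^Nh_0+N\eta\le2\zeta H+(C_1+N)\eta .$$

Finally, (12) and (17) give

$$\sigma_{N+1}\le8\zeta H+4(C_1+N)\eta\le\tfrac12\sigma_0+(5C_1+4N)\eta .$$

So we may take $C_0=(5C_1+4N)/\lambda$. ∎

THEOREM 6. *Assume* (U), *and let $0<\lambda<1$. There are $C<\infty$ and $\rho<1$, depending only on $K$ and $\lambda$, such that every $\lambda$-damped sequence satisfies*

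$$0\le g^*-g_n\le\operatorname{sp}(Tw_n-w_n)\le C\rho^n\operatorname{sp}(Tw_0-w_0).$$

*Up to additive constants, $w_n$ converges uniformly and geometrically to a solution $w\in M(S)$ of $g^*+w=Tw$.*

*If also* (II) *holds and $w_0$ is upper semi-continuous, then $w$ is upper semi-continuous. In that case a greedy policy for $w$ exists and is optimal among all policies.*

PROOF. Put $\Phi_n=\sigma_n+C_0(g^*-m_n)$. By (10), $\sigma_n\le\Phi_n\le(1+C_0)\sigma_n$. Lemma 3 gives

$$\Phi_{n+N+1}\le\Phi_n-\tfrac12\sigma_n\le\Big(1-\frac1{2(1+C_0)}\Big)\Phi_n .$$

Thus $\sigma_n$ decays geometrically along the multiples of $N+1$. Between two such multiples it grows by a factor of at most $(8K)^N$, by (12). This proves the bound on $\sigma_n$, and the bound on $g^*-g_n$ follows from (10).

By (12), $\|w_{n+1}-w_n\|\le2K\sigma_n$. Hence $w_n$ converges uniformly and geometrically to some $w\in M(S)$. The operator $T$ is non-expansive, and $\|b_n-g^*\|\le\sigma_n$ by (10). Therefore $Tw-w=g^*$.

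Under the additional hypotheses each $w_n$ is upper semi-continuous, and so is the uniform limit $w$. A greedy policy for $w$ then exists, and by (4) its gain is $g^*$. ∎

COROLLARY. *In every finite unichain process with a compact action space, periodic or not, the procedure* (5) *converges geometrically to a solution of the functional equation. This holds for every $0<\lambda<1$, every initial function and every way of breaking ties. For $\lambda=1$ the assertion is false, even with three states.*

The constants given by the proof are very large, and we make no claim about the best rate. We also leave open whether the damped procedure converges under Assumptions (I) and (II) alone, without the uniformity in (U).
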